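\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\calF}{\mathcal F}
\newcommand{\calP}{\mathcal P}
\newcommand{\calS}{\mathcal S}
\newcommand{\convd}{\stackrel{\mathrm d}{\rightarrow}}

\title{Empirical process of long-range dependent sequences\\ with estimated location: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kulik's limit theorems for the empirical
process of a long-range dependent linear sequence whose location is
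estimated. The original proof rests on Wu's reduction principle, Wu's
functional central limit theorem and the Koul--Surgailis expansion of
$M$-estimators. We replace them by one Taylor identity, an elementary
chaining bound and a first-order linearization. The limits are
identified explicitly, and a moment of order $8/3$ suffices. We also
show that no smaller order works for all values of the memory
parameter.
\end{abstract}

\noindent{\bf Short title:} Estimated location under LRD

\section{Introduction and statement of results}

Let $\epsilon_i$, $i\in\mathbb Z$, be i.i.d.\ with mean zero and
finite variance, and let
$$
X_i=\sum_{k=0}^\infty c_k\epsilon_{i-k},\qquad
c_k\sim k^{-\beta}L_0(k),\quad \tfrac12<\beta<1,
$$
with $L_0$ slowly varying. Throughout, the first four derivatives of
the distribution function of $\epsilon_1$ are assumed to be bounded
and integrable. We write $F$ and $f$ for the distribution function and
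the density of $X_1$, and $F_n$ for the empirical distribution
function of $X_1,\dots,X_n$.

The covariances $\rho_k=\E X_0X_k\sim Ckc_k^2$ are not summable, so
the sequence is long-range dependent (LRD). Put
$$
Y_{n,1}=\sum_{i=1}^nX_i,\qquad
Y_{n,2}=\sum_{i=1}^n\sum_{0\le k<l}c_kc_l\epsilon_{i-k}\epsilon_{i-l},
\qquad \sigma_{n,r}^2=\Var Y_{n,r}.
$$
The behaviour of these linear and quadratic forms is classical. We have
\begin{equation}\label{var}
\sigma_{n,1}^2\sim\frac{n^2\rho_n}{(1-\beta)(3-2\beta)},\qquad
\sigma_{n,2}^2\sim\frac{n^2\rho_n^2}{4(1-\beta)(3-4\beta)},
\end{equation}
the second relation for $\beta<3/4$. Thus $\sigma_{n,1}$ has order
$n^{3/2}c_n$ and $\sigma_{n,2}$ has order $n^2c_n^2$. For $\beta<3/4$,
\begin{equation}\label{forms}
(Y_{n,1}/\sigma_{n,1},\,Y_{n,2}/\sigma_{n,2})\convd(Z_1,Z_2),
\end{equation}
where $Z_1$ is standard normal and $Z_2$ is a standardized Rosenblatt
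variable. They are a single and a double Wiener--It\^o integral with
respect to the same Brownian motion. See \cite{Surgailis1982} and, for
the joint convergence, \cite[Theorem 3.4]{BaiTaqqu}.

Suppose that one observes $Y_i=\sigma X_i+\mu$, with $\sigma>0$ known
and $\mu$ unknown. (A negative sign of $\sigma$ can be absorbed in the
$\epsilon_i$.) Let $H_n$ be the empirical distribution function of
$Y_1,\dots,Y_n$, and let $H(x;\theta)=F((x-\theta)/\sigma)$.
Goodness-of-fit tests are based on
$$
\hat\gamma_n(x)=\sigma_{n,1}^{-1}n\bigl(H_n(x)-H(x;\hat\theta_n)\bigr),
$$
where $\hat\theta_n$ estimates $\mu$. For independent data, estimation
changes the limit of the empirical process but not its rate
\cite{Durbin}. Kulik \cite{Kulik} found that for LRD data it changes
the rate too, in a way that depends on whether $\beta<3/4$ or
$\beta>3/4$. Related effects for regression residuals are studied in
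\cite{ChanLing,LorekKulik}.

The proof in \cite{Kulik} imports three substantial results. These are
the uniform higher-order expansion of $F_n$, due to Ho and Hsing
\cite{HoHsing} and sharpened by Wu \cite{Wu2003}; Wu's functional
central limit theorem for its remainder; and the higher-order expansion
of $M$-estimators of Koul and Surgailis \cite{KoulSurgailis}. We use
none of them. Apart from (\ref{var}) and (\ref{forms}), we need only
the textbook facts listed at the end of this section.

Two observations make the proof short. First, the martingale
projections of $1_{\{X_i\le\cdot\}}$ are differences of translated
distribution functions. In a translation-invariant Hilbert norm, the
single identity (\ref{key}) below controls them for both ranges of
$\beta$. Second, $M$-estimators need no expansion of their own. If the
estimating equation is linearized at the sample mean instead of at
$\mu$, the first order suffices, and the limit for an $M$-estimator is
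a fixed linear image of the limit for the mean. This removes the case
distinction by second-order rank and the high moments that go with it.

Several ingredients are borrowed. Martingale projections were brought
to this problem in \cite{HoHsing}. Splitting $F_n-F$ into a martingale
and a smooth part, and bounding the latter by a Sobolev inequality, is
Wu's method \cite{Wu2003,Wu2004}. Truncated Taylor remainders are
familiar from work on heavy tails, such as
\cite{KoulSurgailis2001,Surgailis2004}. The martingale approximation in
Section \ref{sec-big} goes back to Gordin and Hannan
\cite{Gordin,Hannan}. Lemmas \ref{lem-chain} and \ref{lem-M} are
instances of dyadic chaining and of the delta method \cite{VW}.

Let $\psi$ have bounded variation, with $\E\psi(Y_1-\mu)=0$. The
$M$-estimator $M_n$ is a minimizer of
$t\mapsto|\sum_{j=1}^n\psi(Y_j-t)|$. Put $\psi_\sigma(y)=\psi(\sigma y)$
and
$$
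\lambda_k=\int\psi_\sigma(y)f^{(k)}(y)\,dy,\qquad k=1,2.
$$
Whenever $M_n$ appears, we assume that $\lambda_1\ne0$ and that
$M_n\to\mu$ in probability; see Remark \ref{rem}(b). For $\beta<3/4$,
the second-order rank $r_M(2)$ used in \cite{Kulik} equals $2$ if
$\lambda_2\neq0$ and exceeds $2$ if $\lambda_2=0$. In the statements,
$z=(x-\mu)/\sigma$.

\begin{thm}\label{thm-small}
Let $\beta<3/4$.
\begin{itemize}
\item For $\hat\theta_n=\bar Y_n$ and for $\hat\theta_n=M_n$,
\begin{equation}\label{negl}
\sup_{x\in\R}|\hat\gamma_n(x)|=o_P(1).
\end{equation}
\item If $\E|\epsilon_1|^{8/3}<\infty$, then
\begin{equation}\label{small-mean}
\sigma_{n,2}^{-1}n\bigl(H_n(x)-H(x;\bar Y_n)\bigr)\Rightarrow f'(z)V,
\end{equation}
where $V=Z_2-\kappa Z_1^2$ and
$\kappa=(3-2\beta)^{-1}\sqrt{(3-4\beta)/(1-\beta)}$.
\item Under the same moment condition,
\begin{equation}\label{small-M}
\sigma_{n,2}^{-1}n\bigl(H_n(x)-H(x;M_n)\bigr)\Rightarrow
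f'(z)V-\frac{\lambda_2}{\lambda_1}f(z)V.
\end{equation}
In particular, the two limits coincide when $r_M(2)>2$.
\end{itemize}
\end{thm}

\begin{ex}
Let $F(0)=1/2$ and $f(0)>0$. The sample median corresponds to
$\psi=\operatorname{sign}$. Then $\lambda_k=-2f^{(k-1)}(0)$, and the
limit in (\ref{small-M}) is $\bigl(f'(z)-f(z)f'(0)/f(0)\bigr)V$.
\end{ex}

\begin{thm}\label{thm-big}
Let $\beta>3/4$.
\begin{itemize}
\item Relation {\rm(\ref{negl})} holds for both estimators.
\item If $\E|\epsilon_1|^{8/3}<\infty$, then
\begin{equation}\label{big-mean}
\sqrt n\bigl(H_n(x)-H(x;\bar Y_n)\bigr)\Rightarrow W(z),
\end{equation}
where $W$ is a centered Gaussian process with covariance
{\rm(\ref{cov})}. Its paths are continuous and vanish at $\pm\infty$.
\item Under the same moment condition,
\begin{equation}\label{big-M}
\sqrt n\bigl(H_n(x)-H(x;M_n)\bigr)\Rightarrow
W(z)+\frac{f(z)}{\lambda_1}\int W\,d\psi_\sigma .
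\end{equation}
\end{itemize}
\end{thm}

The limit of the Cram\'er--Smirnov--von Mises statistic follows. We
state it for (\ref{small-mean}); the same proof applies to the other
three limits.

\begin{cor}\label{cor}
If $\beta<3/4$ and $\E|\epsilon_1|^{8/3}<\infty$, then
$$
\sigma_{n,2}^{-2}n^2\int\bigl(H_n(x)-H(x;\bar Y_n)\bigr)^2dH(x;\bar Y_n)
\convd V^2\int f'(z)^2f(z)\,dz .
$$
\end{cor}

The next result explains the moment condition. It is not used in the
proofs of the theorems. The obstruction is the stable component
discovered by Surgailis \cite{Surgailis2004}; we give a direct argument.

\begin{prop}\label{prop}
Let $\beta\ne3/4$, $\gamma=\max(1/2,\,2-2\beta)$ and
$2<\alpha<1/(\beta\gamma)$. Let $c_k=(k+1)^{-\beta}$, and let
$\epsilon_1$ have density proportional to $(1+y^2)^{-(\alpha+1)/2}$.
Then $n^{1-\gamma}\sup_x|H_n(x)-H(x;\bar Y_n)|$ is not bounded in
probability.
\end{prop}

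We always have $1/(\beta\gamma)>2$, and $1/(\beta\gamma)\to8/3$ as
$\beta\to3/4$. Hence finite variance does not imply (\ref{small-mean})
or (\ref{big-mean}) for any $\beta$, and $8/3$ is the smallest order
that serves all $\beta\neq3/4$.

\begin{remark}\label{rem}
Theorems \ref{thm-small} and \ref{thm-big} are Theorems 1.2 and 1.4 of
the arXiv version of \cite{Kulik}. The statements differ as follows.

(a) For $M_n$, the non-degenerate limits are stated there under at
least four moments, so our condition is weaker. For $\bar Y_n$ only a
finite variance is written out, although the results quoted from
\cite{HoHsing,Wu2003} assume a fourth moment. By Proposition
\ref{prop} the finite-variance reading is false. The fourth-moment
reading is contained in our theorems.

(b) The two conditions on $M_n$ are implicit in \cite{Kulik}, where
$\lambda_1$ appears as a denominator. Consistency is necessary for
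(\ref{negl}). It does not follow from bounded variation alone: if
$\psi$ has compact support, every remote $t$ is a minimizer. It is
automatic for monotone $\psi$, as we check after Lemma \ref{lem-M}.

(c) In \cite{Kulik}, $V$ and a second variable $V_1$ are unspecified
linear combinations of $Z_1^2$ and $Z_2$; here $V_1=2\sigma V$. The
normal coefficient of $f(z)$ in (\ref{big-M}) is, as there, the limit
of $\sqrt n(M_n-\bar Y_n)/\sigma$, and our formula also gives its joint
law with $W$. We have inserted the scale $\sigma$ in $\lambda_k$ and
squared the normalization in Corollary \ref{cor}.
\end{remark}

Below, $C$ is a constant that may change from line to line,
$\|\cdot\|_\infty$ is the supremum norm, and
$\calF_j=\sigma(\epsilon_i:i\le j)$. The arrow $\Rightarrow$ denotes
weak convergence for the supremum norm on $\R$, in the sense of
\cite{VW}. It implies convergence in the Skorokhod topology. We use
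the following standard facts.
\begin{itemize}
\item \emph{Karamata's theorem.} If $b_k$ is regularly varying with
index in $(-1,-1/2)$, then $\sum_{k\le n}b_k\sim Cnb_n$ and
$\sum_{k>n}b_k^2\sim Cnb_n^2$.
\item \emph{Rosenthal's inequality} \cite[Theorem 2.12]{HallHeyde}. For
martingale differences $\xi_j$ and $p\ge2$,
$$
\E\Bigl|\sum\xi_j\Bigr|^p\le
C_p\,\E\Bigl(\sum\E(\xi_j^2\mid\calF_{j-1})\Bigr)^{p/2}+C_p\sum\E|\xi_j|^p .
$$
\item \emph{The martingale central limit theorem} \cite{HallHeyde}. For
stationary, ergodic, square integrable martingale differences,
$n^{-1/2}\sum_{j=1}^n\xi_j\convd N(0,\E\xi_1^2)$.
\item On a totally bounded metric space, finite-dimensional convergence
and asymptotic equicontinuity in probability imply weak convergence to
a process with uniformly continuous paths \cite[Section 1.5]{VW}.
\end{itemize}

\section{Proofs}

Replacing $x$, $\hat\theta_n$ and $\psi$ by $z$,
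$(\hat\theta_n-\mu)/\sigma$ and $\psi_\sigma$, we may take $\mu=0$ and
$\sigma=1$. After a shift of indices we may also take $c_0\ne0$.

Let $\calS$ be the Sobolev space of functions on $\R$ with norm
$|h|_\calS=(\int h^2+\int h'^2)^{1/2}$. It is a separable Hilbert space
on which translations are isometries. Its elements are continuous,
vanish at $\pm\infty$, and satisfy $\|h\|_\infty\le|h|_\calS$, because
$h(x)^2=\int_{-\infty}^x2hh'$. For a real or $\calS$-valued random
variable, $\|\cdot\|$ is the $L^2$ norm. If $h',h''\in\calS$, the
Taylor remainder
$$
R_h(y):=h(\cdot-y)-h+yh'=\int_0^y\bigl(h'-h'(\cdot-s)\bigr)ds
$$
has an integrand of norm at most $\min(2|h'|_\calS,|s||h''|_\calS)$.
Therefore
\begin{equation}\label{taylor}
|R_h(y)|_\calS\le2\bigl(|h'|_\calS+|h''|_\calS\bigr)\phi(y),\qquad
\phi(y):=\min(|y|,y^2).
\end{equation}

Put
$$
\eta_{i,k}=c_k\epsilon_{i-k},\qquad T_{i,k}=\sum_{l\ge k}\eta_{i,l},\qquad
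\tau_k=\|T_{i,k}\|\sim Ck^{1/2}c_k .
$$
Let $G_k$ be the distribution function of $X_i-T_{i,k}$, so that
$P(X_i\le x\mid\calF_{i-k})=G_k(x-T_{i,k})$. For $k\ge1$ it has a
density $g_k$. Both $g_k$ and $f$ are mixtures of translates of $g_1$,
the density of $c_0\epsilon_1$. So they and their first two derivatives
are bounded in $\calS$, uniformly in $k$. In particular, (\ref{taylor})
holds with one constant for $h=G_k$, $g_k$ and $f$.

The martingale projections of $1_{\{X_i\le\cdot\}}$ are
$$
d_{i,k}=G_k(\cdot-T_{i,k})-G_{k+1}(\cdot-T_{i,k+1}),\qquad k\ge0 .
$$
They lie in $\calS$ for $k\geq1$. Since $F=\E G_k(\cdot-T_{i,k})$, we
have $\|G_k(\cdot-T_{i,k})-F\|\le C\tau_k\to0$, and so
$1_{\{X_i\le\cdot\}}-F=\sum_{k\ge0}d_{i,k}$. Define
$$
N_n=\sum_{i=1}^nd_{i,0},\qquad
u_{i,k}=1_{\{k\ge1\}}d_{i,k}+\eta_{i,k}f,\qquad
v_{i,k}=u_{i,k}-\eta_{i,k}T_{i,k+1}f' .
$$
Writing $\sum_{i,k}$ for $\sum_{i=1}^n\sum_{k\ge0}$, we obtain the exact
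decomposition
\begin{equation}\label{decomp}
n(F_n-F)=-Y_{n,1}f+N_n+\sum_{i,k}u_{i,k},\qquad
\sum_{i,k}u_{i,k}=Y_{n,2}f'+\sum_{i,k}v_{i,k}.
\end{equation}
The first lemma bounds the smooth terms.

\begin{lem}\label{lem-smooth}
\begin{itemize}
\item[\rm(a)] $\|\sum_{i,k}u_{i,k}\|=o(n^{3/2}c_n)$.
\item[\rm(b)] If $\E|\epsilon_1|^{8/3}<\infty$ and $\beta<3/4$, then
$\|\sum_{i,k}v_{i,k}\|=o(n^2c_n^2)$.
\item[\rm(c)] If $\E|\epsilon_1|^{8/3}<\infty$ and $\beta>3/4$, then
$\sum_k\|u_{0,k}\|<\infty$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $k\ge1$ and write $\eta=\eta_{0,k}$ and $T=T_{0,k+1}$. These are
independent and centered, so $G_{k+1}=G_k+\E R_{G_k}(\eta)$ and
$f=g_k+\E R_{g_k}(\eta+T)$. Substituting in
$d_{0,k}=[G_k(\cdot-\eta)-G_{k+1}](\cdot-T)$ gives
\begin{equation}\label{key}
v_{0,k}=\bigl[R_{G_k}(\eta)-\E R_{G_k}(\eta)
+\eta\,\E R_{g_k}(\eta+T)\bigr](\cdot-T)-\eta R_f(T).
\end{equation}
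The translation by $T$ preserves the norm. By (\ref{taylor}),
\begin{equation}\label{proj}
\|v_{0,k}\|\le C\bigl(\|\phi(\eta)\|+|c_k|\tau_k^2+|c_k|\,\|\phi(T)\|\bigr),
\qquad \|u_{0,k}\|\le\|v_{0,k}\|+C|c_k|\tau_k .
\end{equation}

Let $w$ stand for $u$ or $v$. The variable $w_{i,k}$ is
$\calF_{i-k}$-measurable and centered given $\calF_{i-k-1}$, so terms
with different values of $i-k$ are orthogonal. Sum first over $i$ when
$k\le n$, and first over $k$ when $k>n$. This yields
$$
\Bigl\|\sum_{i,k}w_{i,k}\Bigr\|\le\sqrt n\sum_{k\le n}\|w_{0,k}\|
+n\Bigl(\sum_{k>n}\|w_{0,k}\|^2\Bigr)^{1/2}.
$$
By Karamata's theorem, the right side is $o(n^{3/2}b_n)$ whenever
$\|w_{0,k}\|=o(b_k)$ with $b_k$ regularly varying of index in
$(-1,-1/2)$.

Dominated convergence gives $\|\phi(\eta)\|=o(c_k)$, and
$\|\phi(T)\|\le\tau_k\to0$. Thus $\|u_{0,k}\|=o(c_k)$, which proves (a).

Now let $\E|\epsilon_1|^{8/3}<\infty$. We have $\phi(y)\le|y|^{4/3}$,
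and Rosenthal's inequality gives $\E|T|^{8/3}\le C\tau_k^{8/3}$. Put
$b_k=k^{1/2}c_k^2$, which has the order of $|c_k|\tau_k$ and index
$1/2-2\beta$. Then (\ref{proj}) gives
$$
\|v_{0,k}\|\le C|c_k|^{4/3}+o(b_k),\qquad
\|u_{0,k}\|\le C|c_k|^{4/3}+O(b_k).
$$
If $\beta<3/4$, the index of $b_k$ lies in $(-1,-1/2)$ and
$|c_k|^{4/3}=o(b_k)$. This proves (b). If $\beta>3/4$, both
$|c_k|^{4/3}$ and $b_k$ are summable. This proves (c).
\end{proof}

Next we treat the martingale $N_n$. Let $K$ be the standard Cauchy
distribution function, and put
$\omega(h,\delta)=\sup\{|h(x)-h(y)|:|K(x)-K(y)|\le\delta\}$.

\begin{lem}\label{lem-chain}
For $n\ge2$ and integers $0\le m\le2\log_2n$,
$$
\E\,\omega(n^{-1/2}N_n,2^{-m})\le C\bigl(2^{-m/4}+n^{-1/4}\log n\bigr).
$$
In particular, $\|N_n\|_\infty=O_P(\sqrt n)$.
\end{lem}

\begin{proof}
Let $\calP_l$ be the partition of the line into $2^l$ intervals $(a,b]$
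of equal Cauchy measure. Put
$p_i(I)=P(X_i\in I\mid\calF_{i-1})=\int_Ig_1(x-T_{i,1})dx$. For
$I\in\calP_l$, the Cauchy--Schwarz inequality gives
$p_i(I)^2\le\pi2^{-l}\int_I(1+x^2)g_1(x-T_{i,1})^2dx$. Hence
\begin{equation}\label{cells}
\sum_{I\in\calP_l}\E p_i(I)^2\le\pi2^{-l}\|g_1\|_\infty\E(1+X_1^2)=C2^{-l}.
\end{equation}
The process $A=n^{-1/2}N_n$ vanishes at $\pm\infty$, and its increment
over $I$ is $A(I)=n^{-1/2}\sum_{i=1}^n(1_{\{X_i\in I\}}-p_i(I))$. By
Rosenthal's and Jensen's inequalities,
$$
\E A(I)^4\le C\bigl(\E p_1(I)^2+n^{-1}P(X_1\in I)\bigr).
$$
Summing over $I$ shows that $\Delta_l=\max_{I\in\calP_l}|A(I)|$
satisfies $\E\Delta_l\le C(2^{-l/4}+n^{-1/4})$.

Let $L=\lceil2\log_2n\rceil$ and
$Q=\max_{I\in\calP_L}n^{-1/2}\sum_{i=1}^np_i(I)$. By (\ref{cells}),
$\E Q^2\le Cn2^{-L}\le C/n$. Let $x_l$ be the left end of the cell of
$\calP_l$ that contains $x$. Then $|A(x_l)-A(x_{l-1})|\le\Delta_l$.
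Since $1_{\{X_i\in I\}}$ and $p_i(I)$ increase with $I$, we also have
$|A(x)-A(x_L)|\le\Delta_L+Q$. Finally, if $|K(x)-K(y)|\le2^{-m}$, then
$|A(x_m)-A(y_m)|\le\Delta_m$. Therefore
$\omega(A,2^{-m})\le4\sum_{l=m}^L\Delta_l+2Q$, and the bound follows.
The last assertion is the case $m=0$.
\end{proof}

The third lemma passes from the sample mean to $M_n$, at any rate $r_n$.

\begin{lem}\label{lem-M}
Let $r_n\to\infty$ and $r_n=o(n)$. Suppose that
$D_n:=r_n(F_n-F(\cdot-\bar X_n))\Rightarrow D$, where the paths of $D$
are continuous and vanish at $\pm\infty$. Then
$$
r_n\bigl(F_n-F(\cdot-M_n)\bigr)\Rightarrow D+\frac f{\lambda_1}\int D\,d\psi .
$$
\end{lem}

\begin{proof}
Let $\lambda(t)=\E\psi(X_1-t)$ and
$\Psi_n(t)=n^{-1}\sum_{i=1}^n\psi(X_i-t)$. By Fubini's theorem,
uniformly in $t$,
\begin{equation}\label{score}
\lambda(t)=\psi(\infty)-\int F(y+t)\,d\psi(y),\qquad
\Psi_n(t)=\psi(\infty)-\int F_n(y+t)\,d\psi(y)+O(1/n).
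\end{equation}
The error term is zero for left-continuous $\psi$. In general it is at
most $1/n$ times the variation of $\psi$, because the $X_i$ have
conditional densities given the past and so are a.s.\ distinct. Note
that $\lambda(0)=0$ and $\lambda'(0)=-\int f\,d\psi=\lambda_1$. From
(\ref{score}),
$$
r_n\Psi_n(t)=r_n\lambda(t-\bar X_n)-\int D_n(y+t)\,d\psi(y)+o(1).
$$
Let $t_n=o_P(1)$ be any random sequence. As $D$ is uniformly
continuous, $\|D_n(\cdot+t_n)-D_n\|_\infty=o_P(1)$. Also
$\bar X_n=o_P(1)$. Hence
\begin{equation}\label{lin}
r_n\Psi_n(t_n)=r_n(t_n-\bar X_n)\bigl(\lambda_1+o_P(1)\bigr)-\int D_n\,d\psi+o_P(1).
\end{equation}
For $t_n=\bar X_n+(\lambda_1r_n)^{-1}\int D_n\,d\psi$ the right side is
$o_P(1)$. Since $M_n$ minimizes $|\Psi_n|$, it follows that
$r_n\Psi_n(M_n)=o_P(1)$. Now (\ref{lin}) with $t_n=M_n$ gives
$$
r_n(M_n-\bar X_n)=\lambda_1^{-1}\int D_n\,d\psi+o_P(1).
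$$
By the mean value theorem,
$r_n(F_n-F(\cdot-M_n))=D_n+r_n(M_n-\bar X_n)(f+o_P(1))$ uniformly on
$\R$. The continuous mapping theorem completes the proof.
\end{proof}

Formula (\ref{score}) also gives the consistency claimed in Remark
\ref{rem}(b). By (\ref{decomp}) and the first two lemmas,
$\|F_n-F\|_\infty=o_P(1)$. So $\|\Psi_n-\lambda\|_\infty=o_P(1)$ and
$|\lambda(M_n)|\le|\Psi_n(0)|+o_P(1)=o_P(1)$. If $\psi$ is monotone,
then so is $\lambda$, and $\lambda'(0)\neq0$ forces $M_n=o_P(1)$.

\subsection{Proof of Theorem \ref{thm-small}}

Expand $F(\cdot-\bar X_n)$ to second order, using the boundedness of
$f''$, and subtract from (\ref{decomp}). The terms $Y_{n,1}f$ cancel.
For every $\beta$ we get, uniformly on $\R$,
\begin{equation}\label{S}
S_n:=n\bigl(F_n-F(\cdot-\bar X_n)\bigr)
=N_n+\sum_{i,k}u_{i,k}-\frac{Y_{n,1}^2}{2n}\bigl(f'+o_P(1)\bigr).
\end{equation}
Here $Y_{n,1}^2/n=O_P(n^2c_n^2)$. By this and Lemmas
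\ref{lem-smooth}(a) and \ref{lem-chain}, all three terms are
$o_P(\sigma_{n,1})$. This is (\ref{negl}) for the mean. Lemma
\ref{lem-M} with $r_n=n/\sigma_{n,1}$ and $D=0$ gives it for $M_n$. So
far we have not used $\beta<3/4$.

If $\beta<3/4$, then $\sqrt n=o(\sigma_{n,2})$. Under the moment
condition, (\ref{S}), (\ref{decomp}) and Lemma \ref{lem-smooth}(b) give
$$
S_n=\Bigl(Y_{n,2}-\frac{Y_{n,1}^2}{2n}\Bigr)f'+o_P(\sigma_{n,2}).
$$
By (\ref{var}), $\sigma_{n,1}^2/(2n\sigma_{n,2})\to\kappa$, so
(\ref{small-mean}) follows from (\ref{forms}). Since
$\int f'd\psi=-\lambda_2$, Lemma \ref{lem-M} with $r_n=n/\sigma_{n,2}$
and $D=Vf'$ gives (\ref{small-M}). \qed

\subsection{Proof of Corollary \ref{cor}}

The statistic equals $\int(S_n(x)/\sigma_{n,2})^2f(x-\bar X_n)\,dx$.
Since $\int|f(x-\bar X_n)-f(x)|\,dx\le|\bar X_n|\int|f'|=o_P(1)$, the
claim follows from (\ref{small-mean}) and the continuous mapping
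theorem. \qed

\subsection{Proof of Theorem \ref{thm-big}}\label{sec-big}

Relation (\ref{negl}) was proved above for all $\beta$. Assume the
moment condition. By Lemma \ref{lem-smooth}(c), the series
$U_j=\sum_{k\ge0}u_{j+k,k}$ converges in $L^2$. It defines stationary
ergodic martingale differences with values in $\calS$. For fixed $k$,
the sums $\sum_{i=1}^nu_{i,k}$ and $\sum_{j=1}^nu_{j+k,k}$ differ by
$2\min(k,n)$ orthogonal terms. By dominated convergence,
$$
\Bigl\|\sum_{i,k}u_{i,k}-\sum_{j=1}^nU_j\Bigr\|
\le\sum_k\sqrt{2\min(k,n)}\,\|u_{0,k}\|=o(\sqrt n).
$$
Since $n^2c_n^2=o(\sqrt n)$ for $\beta>3/4$, formula (\ref{S}) becomes
$$
n^{-1/2}S_n=n^{-1/2}\sum_{j=1}^n(d_{j,0}+U_j)+o_P(1).
$$
By the martingale central limit theorem and the Cram\'er--Wold device,
the finite-dimensional distributions converge to those of a centered
Gaussian process $W$ with
\begin{equation}\label{cov}
\E W(x)W(y)=\E\bigl[(d_{0,0}+U_0)(x)\,(d_{0,0}+U_0)(y)\bigr].
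\end{equation}

It remains to check asymptotic equicontinuity for the metric
$|K(x)-K(y)|$. For $n^{-1/2}N_n$ this is Lemma \ref{lem-chain}. Let
$(e_l)$ be an orthonormal basis of $\calS$, and let $\Pi_m$ be the
projection on the span of $e_1,\dots,e_m$. Orthogonality of martingale
differences gives
$$
\E\,\omega\Bigl(n^{-1/2}\sum_{j=1}^nU_j,\ \delta\Bigr)
\le\|U_0\|\sum_{l\le m}\omega(e_l,\delta)+2\|U_0-\Pi_mU_0\|.
$$
The right side does not depend on $n$, and it tends to $0$ as first
$\delta\to0$ and then $m\to\infty$. This proves (\ref{big-mean}). The
limit is continuous, and it vanishes at $\pm\infty$ because every $S_n$
does. Lemma \ref{lem-M} with $r_n=\sqrt n$ and $D=W$ gives
(\ref{big-M}). \qed

\subsection{Proof of Proposition \ref{prop}}

Suppose that $\|S_n\|_\infty=O_P(n^\gamma)$. The function
$h(t)=\E f(X_1+t)=\int f(x)f(x+t)\,dx$ is maximal at $0$, has a bounded
second derivative, and tends to $0$ at infinity. Hence
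$$
\Lambda_n:=\sum_{i=1}^n\bigl(f(X_i)-h(0)\bigr)
=-\int S_nf'+n\bigl(h(\bar X_n)-h(0)\bigr)=O_P(n^\gamma),
$$
because $n\bar X_n^2=O_P(n^{2-2\beta})$. We show that one large
innovation contradicts this.

Let $n$ be even and $a=n^{1/\alpha}$. Take $J$ uniform on
$\{1,\dots,n/2\}$ and $\xi$ uniform on $[a,2a]$, independent of each
other and of the $\epsilon_i$. Let $\Lambda_n'$ be $\Lambda_n$ computed
with $\epsilon_J+\xi$ in place of $\epsilon_J$. Let $\ell$ be the ratio
of the density of $\epsilon_1+\xi$ to that of $\epsilon_1$. For
$|y|\le4a$ the numerator is at most $1/a$, so
$\ell(y)\le Ca^\alpha=Cn$. For $|y|>4a$ we have $\ell(y)\le C$. The
likelihood ratio of the modified sequence is
$(2/n)\sum_{j=1}^{n/2}\ell(\epsilon_j)$. It has mean $1$ and variance at
most $2\|\ell\|_\infty/n\le C$. By the Cauchy--Schwarz inequality,
$\Lambda_n'=O_P(n^\gamma)$ as well.

Now condition on $(J,\xi)$ in
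$$
\Lambda_n'-\Lambda_n=\sum_{k=0}^{n-J}\bigl(f(X_{J+k}+c_k\xi)-f(X_{J+k})\bigr).
$$
The mean is $\sum_k(h(c_k\xi)-h(0))$. No term is positive, and each term
for which $c_ka$ exceeds a fixed constant is at most $-h(0)/2$. As
$a^{1/\beta}=o(n)$, the mean is at most $-C^{-1}n^{1/(\alpha\beta)}$ for
large $n$. As a function of $\epsilon_{J+j}$, the sum is Lipschitz with
constant $Ca\sum_{k=0}^nc_kc_{k-j}$, where $c_l=0$ for $l<0$. Adding the
variances of its martingale differences, we bound its variance by
$$
Ca^2\sum_j\Bigl(\sum_{k=0}^nc_kc_{k-j}\Bigr)^2
\le Ca^2\sum_{|l|\le n}\rho_l^2\le Ca^2n^{2\gamma-1}=o(n^{2\gamma}).
$$
Since $1/(\alpha\beta)>\gamma$, it follows that
$n^{-\gamma}(\Lambda_n'-\Lambda_n)\to-\infty$ in probability. This is a
contradiction. \qed

\end{document}
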